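\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ct}{{\mathcal{T}}}
\newcommand{\cb}{{\mathcal{B}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\allowdisplaybreaks

\begin{document}

\title{On the $\epsilon$-Capacity of Semantic Private Information Retrieval with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider semantic private information retrieval (PIR) from $N$ servers, any $T<N$ of which may collude, when privacy is perfect but decoding may fail with a constant probability $\epsilon$, averaged over the retrieval priors. Schemes have one round and fixed answer lengths, and need not be linear. Suppose that no message is more popular than a shorter one, as happens for equal lengths or equal priors. If $1-\epsilon$ is the total prior of the $m$ shortest and most popular messages, we prove that it is optimal to serve only these messages. In particular, the $\epsilon$-capacity of classical $T$-colluding PIR with $K$ messages is the Sun--Jafar capacity for $(1-\epsilon)K$ messages whenever this is an integer. For other values of $\epsilon$, serving a subset can be suboptimal. For $T=1$ and arbitrary lengths and priors, we find the smallest $\epsilon$ at which the zero-error capacity can be exceeded. In the classical case it is $(N-1)/(N^K-1)$. For arbitrary lengths, priors and $\epsilon$, we also find the limit of the $\epsilon$-capacity as $N\to\infty$ with $T/N$ converging in $(0,1)$. It follows that the $\epsilon$-capacity does not depend on $N$ and $T$ through their ratio alone.
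\end{abstract}

\section{Introduction}
Private information retrieval (PIR), which originates in \cite{chor}, asks how a user can obtain one of $K$ messages from $N$ replicated servers while hiding its index from each of them. Sun and Jafar found the capacity for long messages of equal length \cite{c_pir}. In \cite{c_tpir} they allowed any $T$ servers to collude (TPIR) and obtained $C_{TPIR}(N,T,K)=(1+\rho+\ldots+\rho^{K-1})^{-1}$, where $\rho=T/N$. Vithana, Banawan and Ulukus \cite{semantic_pir} gave each message its own length $L_k$ and prior $p_k$, and asked what can be gained from these semantics. Nomeir, Aytekin and Ulukus \cite{sem_tpir} solved the colluding version (Sem-TPIR). For $L_1\geq\ldots\geq L_K$, the optimal download is
\begin{align}\label{zero_error}
L_1+\rho L_2+\ldots+\rho^{K-1}L_K.
\end{align}
The priors do not appear in \eqref{zero_error}, so a message that is almost never requested must be paid for in full. Also, $N$ and $T$ appear only through their ratio.

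The priors can reduce the download if a fraction $\epsilon$ of the requests may fail. Lehmkuhl, Henzinger and Corrigan-Gibbs \cite{distributional} introduced this relaxation, with privacy left intact, to save server computation. For the download, it is the question of the $\epsilon$-capacity of PIR. In the PIR capacity literature, ``$\epsilon$-error'' usually means vanishing error, see, e.g., \cite{eps_error}. To our knowledge, the capacity at a fixed $\epsilon>0$ has not been determined even for equal lengths and $T=1$.

The obvious scheme is \emph{truncation}: serve a set of messages of total prior at least $1-\epsilon$ and ignore the rest. The usual converse does not match it. Fano's inequality replaces $L_k$ in \eqref{zero_error} by $s_kL_k$, where $s_k$ is the success probability of message $k$, and this loses a factor $1-\epsilon$ when errors are spread evenly. There is also a real obstacle. The user can correlate the queries so that no coalition knows whether the retrieval will succeed, and such schemes can beat truncation.

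Our main result is a converse that covers all one-round schemes with fixed answer lengths. If $s_1+\ldots+s_K\geq m$ for an integer $m$, then the download is at least the zero-error cost of the $m$ shortest messages. When no message is more popular than a shorter one, this gives the exact $\epsilon$-capacity at $K$ values of $\epsilon$, for all $N$ and $T$, and bounds in between. For arbitrary lengths and priors, we find the exact error probability needed to go below \eqref{zero_error} when $T=1$, and we show that truncation becomes optimal for every $\epsilon$ as $N$ and $T$ grow proportionally.

The proof starts from the recursion of \cite{c_pir,c_tpir}, which \cite{c_ldc} applied to individual decoding sets. We apply it to individual message realizations as well, using information-spectrum estimates \cite{han}. The new step is a concave potential whose expectation does not depend on the requested index, and which increases by at least one with every successful retrieval.

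\section{Problem Formulation}
There are $N$ servers, any $T$ of which may collude, where $1\leq T<N$. We write $\rho=T/N$. Every server stores $K$ independent messages with relative lengths $L_1\geq\ldots\geq L_K>0$. At scale $\alpha\in\mathbb{N}$, the message $W_k$ is uniform on $\{0,1\}^{\lfloor\alpha L_k\rfloor}$. The requested index $\Theta$ equals $k$ with probability $p_k>0$, and $p(S)=\sum_{k\in S}p_k$.

The user has private randomness $F$, and $F$, $\Theta$ and the messages are independent. To retrieve $W_\theta$, the user sends server $n$ a query $Q_n^{[\theta]}$, which is a function of $(\theta,F)$. Privacy requires
\begin{align}\label{privacy}
Q_{\ct}^{[\theta]}\sim Q_{\ct}^{[\theta']},\quad \theta,\theta'\in[K],~\ct\subseteq[N],~|\ct|\leq T.
\end{align}
Server $n$ returns $A_n^{[\theta]}\in\{0,1\}^{d_n}$, an arbitrary function of its query and the messages. The lengths $d_n$ are fixed by the scheme and may differ between servers. The user computes an estimate $\hat W^{[\theta]}$ from $\theta$, $F$ and the answers. The success probabilities and the error probability are
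\begin{align}
s_\theta=\PP(\hat W^{[\theta]}=W_\theta),\qquad P_e=\sum_{\theta=1}^Kp_\theta(1-s_\theta).
\end{align}

For $0\leq\epsilon<1$, a download $D$ is \emph{$\epsilon$-achievable} if there are schemes with $\limsup\sum_nd_n/\alpha\leq D$ and $\limsup P_e\leq\epsilon$ as $\alpha\to\infty$. Let $D_\epsilon$ be the infimum of such $D$. With the normalization of \cite{semantic_pir,sem_tpir}, the $\epsilon$-capacity is
\begin{align}
C_\epsilon=\frac{\EE[L]}{D_\epsilon},\qquad \EE[L]=\sum_{k=1}^Kp_kL_k.
\end{align}
We call $(D,s)$ \emph{attainable} if, along some sequence of scales $\alpha\to\infty$, there are schemes with $\limsup\sum_nd_n/\alpha\leq D$ whose success probabilities converge to $s=(s_1,\ldots,s_K)$. By compactness, every $\epsilon$-achievable $D$ is attainable with some $s$ such that $\sum_kp_ks_k\geq1-\epsilon$.

Finally, the zero-error cost of a set $S=\{k_1<\ldots<k_m\}$ is
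\begin{align}
G_\rho(S)=L_{k_1}+\rho L_{k_2}+\ldots+\rho^{m-1}L_{k_m},
\end{align}
with $G_\rho(\emptyset)=0$.

\begin{remark}
Fixed lengths are the usual convention for an $\epsilon$-capacity, and the schemes of \cite{c_pir,c_tpir,sem_tpir} have them. An expected download could be multiplied by $1-\epsilon$ simply by not asking with probability $\epsilon$. We do not study that metric.
\end{remark}

\begin{remark}
Condition \eqref{privacy} covers failed retrievals too. As in \cite{distributional}, the user's later behavior must not reveal whether a retrieval failed.
\end{remark}

\section{Main Results}
\begin{theorem}\label{thm_cap}
Suppose that $p_1\leq\ldots\leq p_K$, and let $S_m=\{K-m+1,\ldots,K\}$. If $1-\epsilon=p(S_m)$ for some $m\in[K]$, then for all $T<N$,
\begin{align}\label{cap}
C_\epsilon=\frac{\EE[L]}{L_{K-m+1}+\rho L_{K-m+2}+\ldots+\rho^{m-1}L_K}.
\end{align}
More generally, if $1-\epsilon=p(S_{m-1})+tp_{K-m+1}$ with $0<t\leq1$, then
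\begin{align}\label{between}
\frac{\rho G_\rho(S_{m-1})+tL_{K-m+1}}{\rho+(1-\rho)t}\leq D_\epsilon\leq G_\rho(S_m).
\end{align}
\end{theorem}

After relabeling, the hypothesis holds for equal lengths with any priors, and for equal priors with any lengths. The converse comes from the next bound, which does not involve the priors.

\begin{theorem}\label{thm_count}
Let $(D,s)$ be attainable. Let $S$ be any set of $M$ messages, with lengths $\lambda_1\leq\ldots\leq\lambda_M$. Put $B_0=0$ and $B_i=\lambda_i+\rho B_{i-1}$, so that $B_i$ is the zero-error cost of the $i$ shortest messages in $S$. If $\sum_{k\in S}s_k\geq j+t$ for an integer $0\leq j<M$ and $t\in[0,1]$, then
\begin{align}\label{count}
D\geq\frac{\rho B_j+t\lambda_{j+1}}{\rho+(1-\rho)t}.
\end{align}
In particular, if $\sum_{k\in S}s_k\geq m$ for an integer $m\geq0$, then $D\geq B_m$.
\end{theorem}

The next result concerns the least error that lowers the download. Let $\beta=N/\gcd(N,T)$. For a nonempty set $\cb$ of messages with a common length, let $v(\cb)$ be the number of messages of at least that length. Minimizing over all such sets, define
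\begin{align}\label{eps_star}
\epsilon^*=\min_{\cb}~\frac{(\beta-1)\,p(\cb)}{\beta^{K-v(\cb)}\,(\beta^{|\cb|}-1)}.
\end{align}

\begin{theorem}\label{thm_thr}
Let the lengths and priors be arbitrary. For all $T<N$, we have $D_\epsilon=G_\rho([K])$ whenever $\epsilon<\epsilon^*$. For $T=1$, we have $D_\epsilon<G_\rho([K])$ whenever $\epsilon\geq\epsilon^*$.
\end{theorem}

\begin{theorem}\label{thm_many}
Fix $K$, arbitrary lengths and priors, and $\epsilon\in[0,1)$. If $N\to\infty$ and $T/N\to\rho_0\in(0,1)$, then
\begin{align}\label{knapsack}
D_\epsilon\to\min\{G_{\rho_0}(S):~p(S)\geq1-\epsilon\}.
\end{align}
\end{theorem}

\section{Corollaries and Discussions}
We first specialize Theorems~\ref{thm_cap} and~\ref{thm_thr} to the classical problem.

\begin{corollary}\label{cor_classical}
Let the lengths be equal and the priors be equal. If $(1-\epsilon)K$ is an integer, then
\begin{align}
C_\epsilon=C_{TPIR}\big(N,T,(1-\epsilon)K\big).
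\end{align}
For $T=1$, we have $C_\epsilon=C_0$ if and only if $\epsilon<\frac{N-1}{N^K-1}$.
\end{corollary}

For the second claim, $j/(N^j-1)$ decreases in $j$, so the minimum in \eqref{eps_star} is at $\cb=[K]$. Thus the strong converse fails for $K\geq2$, although small errors give no gain at all. For $T=1$ and distinct lengths, the threshold is $\min_kp_kN^{k-K}$.

With equal lengths, the priors have no effect on $C_0$ \cite{semantic_pir}, but they do affect $C_\epsilon$. For instance, let $N=3$ and $T=2$, and let the two most popular messages receive $95\%$ of the requests. Then $C_{0.05}=3/5$ whatever the number of other messages, while $C_0\to1/3$ as $K\to\infty$.

When no single message is popular, Theorem~\ref{thm_count} needs no relation between the priors and the lengths to be nearly tight. Let $q(\epsilon)=\min\{\lambda:\PP(L_\Theta>\lambda)\leq\epsilon\}$.

\begin{corollary}\label{cor_library}
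Let the lengths and priors be arbitrary, let $0<\eta<1-\epsilon$, and let $m=\lfloor\eta/\max_kp_k\rfloor$. Then
\begin{align}\label{quantile}
(1-\rho^m)\,\frac{q(\epsilon+\eta)}{1-\rho}\leq D_\epsilon\leq\frac{q(\epsilon)}{1-\rho}.
\end{align}
\end{corollary}

\begin{proof}
For the upper bound, truncate to $\{k:L_k\leq q(\epsilon)\}$. For the lower bound, the set $S=\{k:L_k\geq q(\epsilon+\eta)\}$ has $p(S)>\epsilon+\eta$. Hence $\sum_{k\in S}p_ks_k\geq\eta$ and $\sum_{k\in S}s_k\geq m$. Apply Theorem~\ref{thm_count}.
\end{proof}

Suppose that $N$ and $T$ are fixed, $\max_kp_k\to0$, and the law of $L_\Theta$ converges to a law whose function $q$ is continuous at $\epsilon\in(0,1)$. Then \eqref{quantile} gives $D_\epsilon\to q(\epsilon)/(1-\rho)$. The download is then set by a quantile of the requested length, whereas \eqref{zero_error} is at least the largest length.

\begin{corollary}
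$C_\epsilon$ does not depend on $(N,T)$ only through $N/T$.
\end{corollary}

\begin{proof}
Take two messages with equal lengths and priors, and $\epsilon=1/3$. For $(N,T)=(2,1)$, Example~1 below gives $C_\epsilon\geq3/4$. For $N=2T$ and $T\to\infty$, Theorem~\ref{thm_many} gives $C_\epsilon\to2/3$.
\end{proof}

\begin{remark}
We do not determine $D_\epsilon$ for all finite parameters. Apart from the cases covered by Theorem~\ref{thm_thr}, we give only bounds when $0<t<1$ in \eqref{between}, or when the ordering in Theorem~\ref{thm_cap} fails. We also do not claim that \eqref{eps_star} is the exact threshold for every $T\geq2$.
\end{remark}

\section{Achievable Schemes}
Lengths in this section are in units of $\alpha$ bits. Divisibility conditions are met by padding with $o(\alpha)$ zeros. Put $\Delta_j=L_j-L_{j+1}$, with $L_{K+1}=0$. We cut $W_k$ into segments of lengths $\Delta_k,\ldots,\Delta_K$. \emph{Layer $j$} consists of the $j$ segments of length $\Delta_j$, one from each of $W_1,\ldots,W_j$.

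\subsection{Truncation}
For $j$ messages of equal length, the scheme of \cite{c_tpir} is $T$-private, has zero error and fixed answer lengths, and downloads $1+\rho+\ldots+\rho^{j-1}$ bits per message bit. Run it independently in each layer $j$, asking for $W_\theta$ if $\theta\leq j$ and for $W_1$ otherwise. The download is
\begin{align}
\sum_{j=1}^K\Delta_j(1+\rho+\ldots+\rho^{j-1})=G_\rho([K]),
\end{align}
which is the value found in \cite{sem_tpir}. Now apply this scheme to the messages in a set $S$ only, and replace a request outside $S$ by a fixed request in $S$. This shows that
\begin{align}\label{truncation}
D_\epsilon\leq G_\rho(S)\quad\text{if }p(S)\geq1-\epsilon,
\end{align}
which gives the upper bounds in Theorems~\ref{thm_cap} and~\ref{thm_many} and in the first part of Theorem~\ref{thm_thr}.

\subsection{A Scheme at the Threshold for $T=1$}\label{sec_scheme}
We use a weighted collection of shifted copies of the code of \cite{tsc}. See \cite{c_ldc} for a related fixed-length code with $N^K$ queries.

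\emph{Building block.} Let $\mu$ be a distribution on $\ZZ_N^j$. Cut the segment of $W_k$ in layer $j$ into blocks indexed by $c\in\ZZ_N^j$, of lengths $\mu(c)\Delta_j$. Cut each block into equal pieces $W_{k,c}(1),\ldots,W_{k,c}(N-1)$, and set $W_{k,c}(0)=0$. A server with \emph{label} $y\in\ZZ_N^j$ returns
\begin{align}
\bigoplus_{k=1}^jW_{k,c}(y_k-c_k)\quad\text{for all }c\neq y.
\end{align}
The omitted sum is zero, and the length of the answer is
\begin{align}\label{block_length}
\frac{\Delta_j(1-\mu(y))}{N-1}.
\end{align}
Let $e_\theta$ be the $\theta$th unit vector, where $\theta\leq j$. Suppose that the $N$ labels form a \emph{line} $\{y+ne_\theta:n\in\ZZ_N\}$. For each $c$, the $N$ sums then consist of one common term plus $W_{\theta,c}(0),\ldots,W_{\theta,c}(N-1)$, so the user recovers the segment of $W_\theta$. With uniform $\mu$ in all layers, each server sends $G_{1/N}([K])/N$. We shorten every answer below this baseline.

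\emph{Answers.} Let $\cb$ attain the minimum in \eqref{eps_star}, where now $\beta=N$, and let $v=v(\cb)$. Then $\cb\subseteq[v]$ and $\Delta_v>0$. Define
\begin{align}
\Omega=\{\omega\in\ZZ_N^v:~\omega_k\neq0\text{ for some }k\in\cb\}.
\end{align}
A query is a pair $(x,\omega)\in\ZZ_N^K\times\Omega$. Call $x$ \emph{special} if $x_{v+1}=\ldots=x_K=0$. If $v=K$, every $x$ is special. In layer $j$, the server uses the label $(x_1,\ldots,x_j)$ and the uniform $\mu$, with two exceptions.
\begin{itemize}
\item If $x$ is special, then in layer $v$ it uses the label $\omega$ and the uniform distribution on $\Omega$.
\item If $v<K$, then in layer $K$ it uses $\mu(c)=N^{-K}-\eta$ for special $c$, and $\mu(c)=N^{-K}+\eta/(N^{K-v}-1)$ for all other $c$.
\end{itemize}
Here $0<\eta<N^{-K}$ is chosen so that
\begin{align}\label{eta}
\eta\Delta_K<\Delta_v\left(|\Omega|^{-1}-N^{-v}\right).
\end{align}
By \eqref{block_length} and \eqref{eta}, a special query saves more in layer $v$ than it can lose in layer $K$. Every other query saves in layer $K$. After all answers are padded to the largest length, the download is still strictly less than $G_{1/N}([K])$.

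\emph{Queries.} The user draws $(x,\omega)$ uniformly from $\ZZ_N^K\times\Omega$.
\begin{itemize}
\item Case I: $\theta>v$ or $x$ is not special. Server $n$ receives $(x+ne_\theta,\omega)$.
\item Case II: $\theta\leq v$, $x$ is special, and $\omega+ne_\theta\in\Omega$ for all $n$. Server $n$ receives $(x+ne_\theta,\omega+ne_\theta)$.
\item Case III: otherwise. Every server receives $(x,\omega)$, and the user gives up.
\end{itemize}
In Cases I and II, in every layer $j\geq\theta$, all servers use the same $\mu$ and their labels form a line in direction $e_\theta$. Hence $W_\theta$ is decoded. Case III occurs exactly when $\theta\in\cb$, $x$ is special, and $\omega$ vanishes on $\cb\setminus\{\theta\}$. Therefore
\begin{align}
P_e\leq p(\cb)\,N^{v-K}\,\frac{N-1}{N^{|\cb|}-1}=\epsilon^*.
\end{align}
Together with Section~\ref{sec_privacy}, this proves the second part of Theorem~\ref{thm_thr}.

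\begin{remark}
Let $N=2$, let all lengths be $1$, and let $\Omega\subseteq\{0,1\}^K$ be any nonempty set. Take both $\mu$ and the label $y$ uniform on $\Omega$. Send $(y,y+e_\theta)$ if $y+e_\theta\in\Omega$, and $(y,y)$ otherwise. Then $D=2(1-1/|\Omega|)$, and $\sum_ks_k$ is at least the average degree of $\Omega$ in the hypercube. Theorem~\ref{thm_count} thus contains the edge-isoperimetric fact that average degree at least $m\in\mathbb{N}$ forces $|\Omega|\geq2^m$ \cite{hart}. That inequality was used in \cite{gkst} to bound the length of linear two-query locally decodable codes.
\end{remark}

\section{Illustrative Examples}
\subsection{Example 1}
Let $N=K=2$ and $T=1$, with equal priors, $W_1=(a_1,a_2,a_3)$ and $W_2=(b_1,b_2,b_3)$. Up to relabeling, the scheme of Section~\ref{sec_scheme} has three possible answers:
\begin{align}
X&=(a_2,~b_3),\\
Y&=(a_1,~a_3\oplus b_3),\\
Z&=(b_1,~a_2\oplus b_2).
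\end{align}
The user picks a row of Table~\ref{table_ex} uniformly. Each server is asked for $X$, $Y$ and $Z$ equally often, whichever message is wanted. The rate is $3/4$, above the zero-error capacity $2/3$, and the error probability is $1/3$. Truncation gains nothing until $\epsilon=1/2$. By Theorem~\ref{thm_thr}, no scheme gains anything before $\epsilon=1/3$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\theta=1$ & $\theta=2$ & Outcome\\
\hline
$(X,Y)$ & $(X,Z)$ & decoded\\
$(Y,X)$ & $(Z,X)$ & decoded\\
$(Z,Z)$ & $(Y,Y)$ & failed\\
\hline
\end{tabular}
\vspace*{0.2cm}
\caption{Answers of the two servers in Example 1.}
\label{table_ex}
\end{table}

\subsection{Example 2}
Let $N=3$ and $T=K=2$, with equal priors, $W_1=(a_1,a_2)$ and $W_2=(b_1,b_2)$. Put $a_3=a_1\oplus a_2$ and $b_3=b_1\oplus b_2$. Server $n$ receives one bit $x_n$, and returns $a_n$ if $x_n=0$ and $b_n$ if $x_n=1$. The user draws $(x_1,x_2,x_3)$ uniformly among the vectors of odd weight if $\theta=1$, and of even weight if $\theta=2$. Any two of the bits are independent and uniform, so the scheme is private. With probability $3/4$, two servers return symbols of $W_\theta$, and these determine it. The rate is $2/3$, above the zero-error capacity $3/5$. Since \eqref{eps_star} gives $\epsilon^*=1/4$, the threshold is exact in this colluding case as well.

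\section{Privacy Proof}\label{sec_privacy}
In the truncation scheme, the layers use independent randomness and each satisfies \eqref{privacy}. Hence so does the whole scheme.

For the scheme of Section~\ref{sec_scheme}, fix $\theta$ and $n$. The three cases partition $\ZZ_N^K\times\Omega$. Adding $ne_\theta$ with $\theta\leq v$ changes neither whether $x$ is special nor the line through $\omega$. For $\theta>v$, only Case I occurs. So in each case, the map from $(x,\omega)$ to the query of server $n$ is a translation that preserves the set of pairs in that case. The whole map is therefore a permutation of $\ZZ_N^K\times\Omega$, and the query is uniform for every $\theta$.

\section{Converse Proof}
\subsection{Profiles}
Success may depend on both the queries and the messages, so we use information densities in place of entropies. A \emph{profile} is an array of real numbers $h(X|U)$, indexed by $X\subseteq[N]$ and $U\subseteq[K]$. We write $U+\theta$ for $U\cup\{\theta\}$.

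\begin{lemma}\label{lem_profile}
Let $(D,s)$ be attainable. There are numbers $\ell_n\geq0$ with $\sum_n\ell_n=D$ and, for each $\theta$, a law $\PP_\theta$ of a profile $h$ and a bit $J$, such that $\PP_\theta(J=1)=s_\theta$ and the following hold, the first three $\PP_\theta$-almost surely.
\begin{enumerate}
\item For each $U$, the function $h(\cdot|U)$ is nondecreasing and submodular, with $h(\emptyset|U)=0$ and $h(\{n\}|U)\leq\ell_n$.
\item $h(X|U)$ is nonincreasing in $U$.
\item If $J=1$ and $\theta\notin U$, then $h([N]|U)\geq L_\theta+h([N]|U+\theta)$.
\item If $|X|\leq T$, the law of $(h(X|U))_{U\subseteq[K]}$ under $\PP_\theta$ does not depend on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a scheme and $\theta$, and drop the superscript $[\theta]$. Let $P$ denote probability mass functions conditioned on $F$, evaluated at the realized values. Let $J$ indicate correct decoding, and put
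\begin{align}
h(X|U)=-\frac1\alpha\log_2P(A_X|W_U).
\end{align}
This lies in $[0,\sum_kL_k]$, is nondecreasing in $X$, and vanishes for $X=\emptyset$. It is a function of $(Q_X,W_{[K]})$, and the function does not depend on $\theta$. Thus \eqref{privacy} gives property 4.

For discrete $Y$ and $Z$, any conditional distribution $r$, and any $\delta>0$,
\begin{align}\label{spectrum}
\PP\big(P(Y|Z)<2^{-\alpha\delta}r(Y|Z)\big)\leq2^{-\alpha\delta},
\end{align}
as is seen by summing $P(y|z)$ over the event. We use \eqref{spectrum} with four choices:
\begin{itemize}
\item $Y=A_n$, $Z=W_U$, and $r$ uniform on $\{0,1\}^{d_n}$;
\item $Y=A_n$, $Z=(A_{X'},W_U)$, and $r=P(A_n|A_X,W_U)$, where $X\subseteq X'$;
\item $Y=A_X$, $Z=W_{U'}$, and $r=P(A_X|W_U)$, where $U\subseteq U'$;
\item $Y=W_\theta$, $Z=(A_{[N]},W_U)$, and $r$ the point mass at $\hat W$.
\end{itemize}
Outside events of probability at most $2^{-\alpha\delta}$, the first three choices give $h(\{n\}|U)\leq d_n/\alpha$, submodularity, and property 2, each up to an additive $\delta$. The fourth gives $P(W_\theta|A_{[N]},W_U)\geq2^{-\alpha\delta}$ when $J=1$. For $\theta\notin U$,
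\begin{align}
&P(A_{[N]}|W_U)\,P(W_\theta|A_{[N]},W_U)\nonumber\\
&\qquad=2^{-\lfloor\alpha L_\theta\rfloor}P(A_{[N]}|W_{U+\theta}),
\end{align}
so property 3 holds up to $\delta+1/\alpha$ outside an event of the same size.

The pair $(h,J)$ lies in a fixed compact set. Pass to a subsequence along which every $d_n/\alpha$ converges and the $K$ laws of $(h,J)$ converge weakly. Let $\PP_\theta$ be the limit laws. Let $\ell_n$ be the limits of $d_n/\alpha$, increased if necessary so that they sum to $D$. The set where a given inequality fails by more than $2\delta$ is open and has probability tending to zero, so it is $\PP_\theta$-null. Letting $\delta\to0$ gives properties 1--3. Property 4 and the probability of $J=1$ pass to the limit.
\end{proof}

We also need a form of Shearer's inequality \cite{shearer}.

\begin{lemma}\label{lem_shearer}
Let $f$ be nondecreasing and submodular on the subsets of $[N]$, with $f(\emptyset)=0$. If a random set $R$ contains each $n$ with probability at least $r$, then $\EE f(R)\geq rf([N])$.
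\end{lemma}

\begin{proof}
Submodularity gives $f(R)\geq\sum_{n\in R}(f([n])-f([n-1]))$, and the terms are nonnegative. Take expectations.
\end{proof}

Place the servers on a cycle. In the proofs of Theorems~\ref{thm_cap}--\ref{thm_thr}, $\ct$ ranges over the $\beta$ arcs of $T$ consecutive servers that start at multiples of $\gcd(N,T)$, and $\av{\cdot}$ is the average over these arcs. Each server lies in a fraction $\rho$ of them. With $\ell_\ct=\sum_{n\in\ct}\ell_n$, we have
\begin{align}\label{range}
0\leq h(\ct|U)\leq\ell_\ct,\qquad\av{\ell_\ct}=\rho D.
\end{align}
By Lemmas~\ref{lem_profile} and~\ref{lem_shearer}, for $\theta\notin U$, we have $\PP_\theta$-almost surely on $\{J=1\}$,
\begin{align}\label{step}
\av{h(\ct|U)}\geq\rho\Big(L_\theta+\max_\ct h(\ct|U+\theta)\Big).
\end{align}

\subsection{Proof of Theorem~\ref{thm_count}}
Put $\lambda=\lambda_{j+1}$ and $\Lambda=\lambda/(1-\rho)$. The right side of \eqref{count} is a weighted average of $B_j$ and $\Lambda$, and $B_j\leq\Lambda$. So we may assume that $D<\Lambda$.

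\paragraph{The potential}
Let $y_0=\rho(\Lambda-D)>0$. For $y>0$, define
\begin{align}\label{phi}
\Phi(y)=\min_{i\in\ZZ}\left\{i+\frac{\rho}{1-\rho}\left(\frac{\rho^iy}{y_0}-1\right)\right\}.
\end{align}
This is the piecewise linear function through the points $(y_0\rho^{-i},i)$, $i\in\ZZ$. It is increasing and concave, and
\begin{align}\label{scale}
\Phi(y_0)=0,\qquad\Phi(\rho y)=\Phi(y)-1.
\end{align}
Let $\Phi'$ be its right derivative. To account for unequal answer lengths, define for $a\geq0$
\begin{align}
\psi(a)=\av{\min(a,\ell_\ct)}.
\end{align}
This function is continuous and nondecreasing, has range $[0,\rho D]$, and satisfies $\psi(a)\leq a$. For $c>\rho D$ and a vector $u=(u_\ct)$ with $0\leq u_\ct\leq\ell_\ct$, let
\begin{align}\label{potential}
\Psi_c(u)=\Phi(c)-\av{\int_0^{u_\ct}\Phi'\big(c-\psi(x)\big)\,dx}.
\end{align}
Since $\Phi$ is increasing and concave, $\Psi_c(u)$ is nondecreasing in $c$ and nonincreasing in each $u_\ct$.

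\begin{lemma}\label{lem_potential}
For all such $c$ and $u$,
\begin{align}
\Phi\Big(c-\psi\big(\max_\ct u_\ct\big)\Big)\leq\Psi_c(u)\leq\Phi\big(c-\av{u_\ct}\big).
\end{align}
\end{lemma}

\begin{proof}
Let $g(x)=\Phi'(c-\psi(x))$, which is nondecreasing. For $a\geq0$, let $w^a_\ct=\min(a,\ell_\ct)$. Except at finitely many points, $\psi'(x)$ is the fraction of arcs with $\ell_\ct>x$. Hence
\begin{align}\label{water}
\Psi_c(w^a)=\Phi(c)-\int_0^ag(x)\psi'(x)\,dx=\Phi(c-\psi(a)).
\end{align}
For $a=\max_\ct u_\ct$ we have $u\leq w^a$, which gives the lower bound.

For the upper bound, choose $a$ with $\psi(a)=\av{u_\ct}$. For every $\ct$,
\begin{align}\label{tangent}
\int_{w^a_\ct}^{u_\ct}g(x)\,dx\geq g(a)\,(u_\ct-w^a_\ct).
\end{align}
Indeed, if $u_\ct>w^a_\ct$, then $w^a_\ct=a$ and $g\geq g(a)$ between the limits. Otherwise both limits are at most $a$, and $g\leq g(a)$ between them. The right side of \eqref{tangent} averages to zero. So $\Psi_c(u)\leq\Psi_c(w^a)$, and \eqref{water} finishes the proof.
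\end{proof}

\paragraph{Revealing the messages}
Let $k_i$ be the message of $S$ corresponding to $\lambda_i$. We condition on these messages from the longest to the shortest. For $0\leq i\leq M$, put $U_i=\{k_{i+1},\ldots,k_M\}$ and $u^i_\ct=h(\ct|U_i)$. Define
\begin{align}
c_M=\rho\Lambda,\qquad c_{i-1}=\frac{c_i}{\rho}-\min(\lambda_i,\lambda).
\end{align}
If $c_i\geq\rho\Lambda$, then $c_{i-1}-c_i\geq\lambda-\min(\lambda_i,\lambda)\geq0$. Hence $c_0\geq\ldots\geq c_M>\rho D$. Moreover, $c_i=\rho\Lambda$ for $i\geq j$, and unrolling the remaining $j$ steps gives
\begin{align}\label{unroll}
\rho\Lambda=c_j=\rho B_j+\rho^jc_0.
\end{align}

We claim that, $\PP_{k_i}$-almost surely,
\begin{align}\label{gain}
\Psi_{c_{i-1}}(u^{i-1})\geq\Psi_{c_i}(u^i)+J.
\end{align}
If $J=0$, this follows from $c_{i-1}\geq c_i$ and $u^{i-1}\leq u^i$. If $J=1$, then \eqref{step} and $c_i\leq\rho(\lambda_i+c_{i-1})$ give
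\begin{align}
0<c_i-\av{u^i_\ct}&\leq\rho\Big(c_{i-1}-\max_\ct u^{i-1}_\ct\Big)\nonumber\\
&\leq\rho\Big(c_{i-1}-\psi\big(\max_\ct u^{i-1}_\ct\big)\Big).
\end{align}
Applying $\Phi$, then \eqref{scale} and both parts of Lemma~\ref{lem_potential}, yields \eqref{gain}.

\paragraph{Using privacy}
Each term of the average in \eqref{potential} involves only one coalition. By property 4 of Lemma~\ref{lem_profile}, the expectation $V_i$ of $\Psi_{c_i}(u^i)$ is therefore the same under every $\PP_\theta$. Taking expectations in \eqref{gain} gives $s_{k_i}\leq V_{i-1}-V_i$. We have $V_0\leq\Phi(c_0)$, and Lemma~\ref{lem_potential} gives $V_M\geq\Phi(c_M-\rho D)=\Phi(y_0)=0$. Thus
\begin{align}
j+t\leq\sum_{k\in S}s_k\leq\Phi(c_0)\leq j+\frac{\rho(D-B_j)}{\lambda-(1-\rho)D},
\end{align}
where the last step takes $i=j$ in \eqref{phi} and uses \eqref{unroll}. Rearranging gives \eqref{count}. For $t=1$, the right side of \eqref{count} is $B_{j+1}$. \hfill$\square$

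\subsection{Proof of Theorem~\ref{thm_cap}}
Let $(D,s)$ be attainable with $\sum_kp_ks_k\geq1-\epsilon$, and put $p_*=p_{K-m+1}$. We have $p_k\geq p_*$ on $S_{m-1}$ and $p_k\leq p_*$ elsewhere. Since $0\leq s_k\leq1$,
\begin{align}
p(S_{m-1})+tp_*&\leq\sum_kp_ks_k\nonumber\\
&\leq p_*\sum_ks_k+\sum_{k\in S_{m-1}}(p_k-p_*).
\end{align}
Hence $\sum_ks_k\geq m-1+t$. Theorem~\ref{thm_count} with $S=[K]$ gives the lower bound in \eqref{between}, and \eqref{truncation} gives the upper bound. They coincide at $t=1$, which proves \eqref{cap}. \hfill$\square$

\subsection{Proof of the First Part of Theorem~\ref{thm_thr}}
Let $(D,s)$ be attainable with $D<G_\rho([K])$. We show that $\sum_kp_k(1-s_k)\geq\epsilon^*$. Relabel messages of equal length so that $1-s_k$ is nondecreasing in $k$ within each group of equal lengths.

Put $\tau_K=0$ and $\tau_{k-1}=\rho(L_k+\tau_k)$, so that $\tau_0=\rho G_\rho([K])>\rho D$. Define
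\begin{align}
z_k=\av{\PP_\theta\big(h(\ct|[k])\geq\tau_k\big)}.
\end{align}
This does not depend on $\theta$, and $z_K=1$. Under $\PP_k$, suppose that $J=1$ and that $h(\ct|[k])\geq\tau_k$ for some arc. Then \eqref{step} gives $\av{h(\ct|[k-1])}\geq\tau_{k-1}$. For $k=1$, this contradicts \eqref{range}. For $k\geq2$, it implies that one of the $\beta$ arcs has $h(\ct|[k-1])\geq\tau_{k-1}$. The union bound now gives
\begin{align}
z_1\leq1-s_1,\qquad z_k\leq1-s_k+\beta z_{k-1}\quad(k\geq2).
\end{align}
Therefore
\begin{align}\label{weighted}
1\leq\sum_{k=1}^K\beta^{K-k}(1-s_k).
\end{align}

Fix a group of equal lengths and $x\geq0$. Let $\cb$ be the set of indices in the group with $1-s_k>x$. If it is nonempty, it consists of the last $|\cb|$ indices of the group, ending at $v(\cb)$. So
\begin{align}
\sum_{k\in\cb}\beta^{K-k}=\beta^{K-v(\cb)}\,\frac{\beta^{|\cb|}-1}{\beta-1}\leq\frac{p(\cb)}{\epsilon^*}.
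\end{align}
Integrating over $x$ and summing over the groups bounds the right side of \eqref{weighted} by $\sum_kp_k(1-s_k)/\epsilon^*$, as required. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_many}}
The upper bound follows from \eqref{truncation} and the continuity of $G_\rho(S)$ in $\rho$. For the lower bound, we show that a large coalition can name a cheap set of messages that contains almost every successful request.

Fix $D\geq0$ below the right side of \eqref{knapsack}. Choose $r\in(0,\rho_0)$ and $\delta>0$ such that
\begin{align}\label{margin}
G_r(S)>D+\frac{2K\delta}{r}\quad\text{whenever }p(S)\geq1-\epsilon.
\end{align}
Let $\pi=\max\{p(S):p(S)<1-\epsilon\}$. None of these constants depends on $N$.

Let $(D,s)$ be attainable, and take the laws from Lemma~\ref{lem_profile}. Form a random set $R$, independent of $(h,J)$, as follows. It contains the $\lfloor\sqrt N\rfloor$ servers with the largest $\ell_n$, and each other server independently with probability $r$. Since $r<\rho_0$, we have $\PP(|R|>T)\to0$.

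For $U\neq\emptyset$, put $\hat f(U)=h(R|U)$, and let $f(U)$ be its mean over $R$ with $h$ fixed. Put $\hat f(\emptyset)=f(\emptyset)=rD$. By Lemma~\ref{lem_shearer} and $h([N]|\emptyset)\leq D$, we have $f(U)\geq rh([N]|U)$ for all $U$. Also, $f(U)\leq h([N]|U)$ for $U\neq\emptyset$. So under $\PP_\theta$, on $\{J=1\}$,
\begin{align}\label{mean_step}
f(U)\geq r\big(L_\theta+f(U+\theta)\big)\quad\text{for all }U\not\ni\theta.
\end{align}

Adding server $n$ to $R$ changes $h(R|U)$ by at most $\ell_n$, and the servers included at random have $\ell_n\leq D/\lfloor\sqrt N\rfloor$. A function of independent variables with differences bounded by $\ell_n$ has variance at most $\frac14\sum\ell_n^2$ \cite[Corollary~3.2]{blm}. Hence, given $h$, Chebyshev's inequality yields
\begin{align}\label{concentration}
\PP\Big(\max_U|\hat f(U)-f(U)|>\delta\Big)\leq\frac{2^KD^2}{4\delta^2\lfloor\sqrt N\rfloor}.
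\end{align}

If $|R|>T$, let $\hat S=\emptyset$. Otherwise, let $\hat S$ be the set of $k$ such that
\begin{align}\label{test}
\hat f(U)\geq r\big(L_k+\hat f(U+k)\big)-2\delta\quad\text{for all }U\not\ni k.
\end{align}
By property 4 of Lemma~\ref{lem_profile}, the law of $\hat S$ does not depend on $\theta$. By \eqref{mean_step} and \eqref{concentration}, $s_\theta\leq\PP(\theta\in\hat S)+o(1)$ as $N\to\infty$, uniformly over schemes.

Apply \eqref{test} to the elements of $\hat S$ in increasing order, starting from $U=\emptyset$ and adding each element to $U$ in turn. Since $\hat f\geq0$, this gives $rD\geq rG_r(\hat S)-2K\delta$. By \eqref{margin}, $p(\hat S)\leq\pi$. Therefore
\begin{align}
\sum_{k=1}^Kp_ks_k\leq\EE\,p(\hat S)+o(1)\leq\pi+o(1),
\end{align}
which is less than $1-\epsilon$ for large $N$. Thus $D_\epsilon\geq D$ for all large $N$. \hfill$\square$

\end{document}
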